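\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{myprob}[theorem]{Problem}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\clip}{\operatorname{clip}}

\title{Multipartite Matching on a Fixed Roadmap:\\
$O(M\log M)$ Time for a Fixed Number of Sets,\\
and a Dichotomy for Arbitrarily Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms and hardness results are given for the problem of dividing $k$ sets of $M$ points each into $M$ groups, with one member from every set, so that the members travel the least total distance to meet. Travel is confined to a connected network of two-way roads, or \emph{roadmap}. For every fixed roadmap and every fixed $k$, an optimal solution is found in $O(M\log M)$ time, as was known for $k=2$. When $k$ is part of the input, the complexity depends on whether some road lies on two cycles. If none does, the fractional relaxation is exact and the problem reduces to minimum cost flow. On every other fixed roadmap the relaxation can have a gap and, if the road lengths are rational, the problem is strongly NP-hard. Nevertheless, for every fixed roadmap and fixed $\epsilon>0$, a randomized algorithm finds a $(1+\epsilon)$-approximation in $O(kM\log M)$ time.
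\end{abstract}

\section{Introduction}

Let $S_1,\ldots,S_k$ be sets of $M$ points each, with repetitions allowed, in a domain with distance $d$. A \emph{$k$-partite matching} is a partition of these $kM$ points into $M$ groups, each having one point from every set. The members of a group meet wherever it is cheapest for them, so the group $(s_1,\ldots,s_k)$ costs
\[
 \min_x\ \sum_{i=1}^k d(s_i,x).
\]
A matching is \emph{minimal} if the sum of the costs of its groups is least, and we write $\OPT$ for that sum. For $k=2$ a group costs $d(s_1,s_2)$, and we recover the bipartite matching problem.

On a line, sorting solves the problem for any number of sets. Treleaven, Bialkowski and Frazzoli~\cite{TBF} showed that for two sets, every fixed roadmap is as easy as a line: $O(M\log M)$ time suffices. We ask whether this remains true for three sets, and for arbitrarily many. The question arises, for example, in parking $M$ vehicles so as to minimize the average cost of dispatching them over $k$ demand scenarios (see Lemma~\ref{lem:meet}).

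\emph{Literature Review}:
Bipartite matching on a circle was solved in $O(M\log M)$ time in~\cite{KL,WPMK}. The extension to roadmaps~\cite{TBF}, which is the closest earlier work, writes the cost in terms of one integer per road and minimizes it as a convex cost flow. The convex flow approach has recently been pursued further, again for two sets, in~\cite{ZO}.

For three sets in the plane, matching is NP-hard with perimeter costs~\cite{SW} and with squared distances to the meeting point~\cite{BP}. In any metric, matching all sets to the best single set gives a $2$-approximation; such hub heuristics are analyzed for related costs in~\cite{BCS}.

If meeting points may carry fractional mass, one obtains the \emph{Wasserstein median}, or $1$-Wasserstein barycenter. Carlier, Chenchene and Eichinger~\cite{CCE} give its explicit solution on a line and a formulation by coupled flows. Algorithms are known for tree metrics and in fixed dimension~\cite{ARSY,AB,TSKRY}, and quadratic barycenters on metric graphs are studied in~\cite{BM}. On a roadmap the fractional problem is a linear program of polynomial size. However, barycenter programs are not totally unimodular in general~\cite{LHCCJ}, so solving the program need not yield a matching. We know of no earlier work that determines on which networks it does.

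\emph{Contribution}:
We prove four results for roadmaps with $m$ two-way roads. A roadmap is a \emph{cactus} if no road lies on two cycles.
\begin{enumerate}
\item On any roadmap, a minimal matching can be found in time $2^{O(k^2m^2\log 2m)}M\log M$ (Theorem~\ref{thm:fixed}). For fixed $k\ge2$ and a fixed roadmap this is $O(M\log M)$, which is optimal in the algebraic computation tree model.
\item On a cactus, some Wasserstein median is always a set of $M$ points. A minimal matching can be found in strongly polynomial time, even if $k$ and the cactus are part of the input (Theorem~\ref{thm:cactus}).
\item On \emph{every} roadmap which is not a cactus, there are instances in which no Wasserstein median is a set of $M$ points. If the roadmap is fixed and has rational lengths, and $k$ is part of the input, then the problem is strongly NP-hard (Theorem~\ref{thm:hard}). This applies already to a circle with one chord.
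\item On any roadmap, for $0<\epsilon\le1$, a matching of cost at most $(1+\epsilon)\OPT$ can be found with probability at least $1/2$ in time $(2m/\epsilon)^{O(m/\epsilon^2)}\,kM\log M$ (Theorem~\ref{thm:approx}).
\end{enumerate}
The first result starts from the cost formula of~\cite{TBF}. The resulting program has no integrality property, and we solve it by adapting the proximity and scaling arguments of~\cite{CGST,HS,MSW}. The fourth follows the idea, used for consensus strings in~\cite{LMW}, of guessing the alignment of a small sample.

\subsection{Organization}

Section~\ref{sec:review} collects known facts, and Section~\ref{sec:statement} sets up the problem on roadmaps. Section~\ref{sec:fixed} treats a fixed number of sets. Section~\ref{sec:many} proves the dichotomy for arbitrarily many sets, and Section~\ref{sec:approx} gives the approximation scheme. Section~\ref{sec:discussion} discusses what remains open.

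\section{Optimal Matching on Lines and Graphs}\label{sec:review}

Throughout, sets of points are multisets, and we identify a set with the measure having a unit mass at each of its points. Let $W(S,Q)$ be the cost of a minimal bipartite matching of $S$ with $Q$. More generally, for nonnegative measures of equal mass, let $W$ be the least cost of transporting one onto the other. Define
\[
 \Phi(Q)=\sum_{i=1}^k W(S_i,Q).
\]

\begin{lemma}\label{lem:meet}
$\OPT$ is the minimum of $\Phi(Q)$ over sets $Q$ of $M$ points. Given any such $Q$, $k$ bipartite matchings produce a $k$-partite matching of cost at most $\Phi(Q)$.
\end{lemma}
\begin{proof}
The meeting points of a minimal matching form a set $Q$ with $\Phi(Q)\le\OPT$. Conversely, match each $S_i$ minimally with $Q$, and group together the partners of each point of $Q$.
\end{proof}

The \emph{fractional relaxation} minimizes $\Phi(\nu)$ over all nonnegative measures $\nu$ of mass $M$. Its minimizers are the Wasserstein medians.

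On a line, let $N_S(y)$ count the points of $S$ to the left of $y$. Then $W(S,Q)=\int|N_S-N_Q|\,dy$. A pointwise median of $N_{S_1},\ldots,N_{S_k}$ can be chosen nondecreasing and integer-valued. It is therefore the counting function of a set $Q$, and this set minimizes $\Phi$; see~\cite{CCE}.

Next consider a finite connected graph with edge lengths $\ell_e\ge0$. A \emph{flow} $f$ assigns a signed amount to each oriented edge and costs $\sum_e\ell_e|f_e|$. Its \emph{divergence} at a node is outflow minus inflow. A function $\varphi$ on the nodes is \emph{$1$-Lipschitz} if it changes by at most $\ell_e$ along each edge $e$. We write $\langle\varphi,\mu\rangle=\sum_v\varphi(v)\mu(v)$. The following is standard~\cite{AMO}.

\begin{lemma}\label{lem:flow}
Let $S$ and $\nu$ be nonnegative measures of equal mass on the nodes. Then $W(S,\nu)$ is the least cost of a flow with divergence $S-\nu$, and $W(S,\nu)\ge\langle\varphi,S-\nu\rangle$ for every $1$-Lipschitz $\varphi$.
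\end{lemma}

\section{Problem Statement}\label{sec:statement}

\subsection{Notation}

We write $t_+=\max\{t,0\}$. For $a\le b$, the point of $[a,b]$ nearest to $t$ is
\begin{equation}\label{eq:clip}
 \clip(t;a,b)=t+(a-t)_+-(t-b)_+ .
\end{equation}
The median of a list of even length means its lower median. We assume $k,M\ge2$. Runtimes count arithmetic operations and comparisons.

\subsection{Roadmaps}

We use the model of~\cite{TBF}. A roadmap is a connected multigraph, possibly with loops, whose $m\ge1$ edges are called roads. Road $r$ is a segment of length $L_r>0$ from a tail $r^-$ to a head $r^+$, and may be traveled in both directions. Distances are lengths of shortest paths. Each point is given by an address $(r,y)$ with $0\le y\le L_r$. A point located at a vertex is counted only on the road named in its address.

Let $|S\cap r|$ be the number of points of $S$ on road $r$, and let $N_S(y;r)$ count those with coordinate less than $y$. For a function $F$ on the roads, put
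\[
 \|F\|_r=\int_0^{L_r}|F(y;r)|\,dy,\qquad \|F\|=\sum_r\|F\|_r .
\]
A vector indexed by roads is regarded as a function which is constant on each road.

\begin{theorem}[\cite{TBF}]\label{thm:TBF}
For sets $S,Q$ of $M$ points, $W(S,Q)$ is the minimum of $\|N_S+z-N_Q\|$ over all $z\in\ZZ^m$ such that
\[
 \sum_{r:\,r^+=u}\bigl(z_r+|S\cap r|-|Q\cap r|\bigr)=\sum_{r:\,r^-=u}z_r
 \qquad\text{for all vertices }u.
\]
A minimizer and a minimal matching can be computed in $m^{O(1)}M\log M$ time.
\end{theorem}

The formula is Lemma~\ref{lem:flow} applied to the roadmap cut at the points of $S$ and $Q$, with pieces of length zero allowed. The integer $z_r$ is the flow entering $r$ at its tail. An optimal flow is acyclic, hence a sum of $M$ simple paths, so every minimizer has $|z_r|\le M$.

\begin{lemma}\label{lem:nodes}
Let $\Gamma$ be a finite subdivision of the roadmap which has all input points among its nodes. Restricting $Q$, or $\nu$ in the relaxation, to the nodes of $\Gamma$ does not change the minimum of $\Phi$.
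\end{lemma}
\begin{proof}
For a node $s$, the function $d(s,\cdot)$ is a minimum of two affine functions on each edge, hence concave there. So every group has an optimal meeting point at a node. In the relaxation, split the mass at each interior point of an edge between the two ends, preserving its mean coordinate. By concavity no $W(S_i,\nu)$ increases.
\end{proof}

\subsection{Objective}

We seek the complexity of finding a minimal matching on a fixed roadmap, both for fixed $k$ and when $k$ is part of the input. Two simple observations limit what is possible.

First, $\Omega(M\log M)$ operations are necessary in the algebraic computation tree model. Indeed, if $S_2=\cdots=S_k$, then a minimal matching consists of groups of coincident points exactly when $S_1=S_2$. Thus the reduction from Set Equality in~\cite{WPMK} applies.

Second, if the roadmap is part of the input, the problem is NP-hard already for $k=3$. Take the element--triple incidence graph of an instance of three-dimensional matching, with unit lengths, and join its components by long roads. Distinct elements are at distance at least $2$. So every group costs at least $3$, with equality exactly when it is one of the given triples.

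\section{Optimal Matching of a Fixed Number of Sets}\label{sec:fixed}

\subsection{Cost Characterization}

Write $N_i=N_{S_i}$ and $s_{ir}=|S_i\cap r|$. If $Q$ has $q_r$ points on road $r$, then $N_Q(\cdot;r)$ is nondecreasing with integer values in $[0,q_r]$. Conversely, any such function $G$ agrees with the counting function of $q_r$ points on $r$, except at finitely many coordinates: put the $j$th point at
\begin{equation}\label{eq:place}
 \inf\bigl(\{y:G(y;r)\ge j\}\cup\{L_r\}\bigr).
\end{equation}

For $q\ge0$ define
\[
 \psi(v_1,\ldots,v_k;q)=\min_{0\le g\le q}\ \sum_{i=1}^k|v_i-g| .
\]
The minimum is attained at the median of the $v_i$, clipped to $[0,q]$. The next problem has $D=(k+1)m$ variables, however large $M$ is.

\begin{myprob}\label{prob:main}
Over $x=\bigl((z_{ir}),(q_r)\bigr)\in\ZZ^D$, minimize
\[
 C(x)=\sum_r\int_0^{L_r}\psi\bigl(N_1(y;r)+z_{1r},\ldots,N_k(y;r)+z_{kr};\,q_r\bigr)\,dy
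\]
subject to $0\le q_r\le M$, $|z_{ir}|\le M$, and
\begin{equation}\label{eq:cons}
 \sum_{r:\,r^+=u}(z_{ir}+s_{ir}-q_r)=\sum_{r:\,r^-=u}z_{ir}
 \qquad\text{for all $i$ and all vertices $u$.}
\end{equation}
\end{myprob}

\begin{lemma}\label{lem:equiv}
Problem~\ref{prob:main} has optimal value $\OPT$. Every feasible $x$ yields a set $Q$ of $M$ points with $\Phi(Q)\le C(x)$.
\end{lemma}
\begin{proof}
Given $Q$, put $q_r=|Q\cap r|$ and take $z_i=(z_{ir})_r$ from Theorem~\ref{thm:TBF}. This $x$ is feasible, and choosing $g=N_Q(y;r)$ in $\psi$ shows $C(x)\le\Phi(Q)$.

Conversely, let $x$ be feasible. Summing~\eqref{eq:cons} over $u$ gives $\sum_rq_r=M$. On road $r$, let $G$ be the pointwise median of the functions $N_i+z_i$, clipped to $[0,q_r]$. It is nondecreasing and integer-valued, so~\eqref{eq:place} defines a set $Q$ of $M$ points. By Theorem~\ref{thm:TBF}, $\Phi(Q)\le\sum_i\|N_i+z_i-G\|=C(x)$.
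\end{proof}

\subsection{Proximity of Optimal Solutions}

Call $\alpha,\beta\in\RR^D$ \emph{conformal} if $\xi(\alpha)\xi(\beta)\ge0$ for each of the linear forms
\begin{equation}\label{eq:forms}
 \xi=z_{ir},\qquad \xi=q_r,\qquad \xi=z_{ir}-z_{jr},\qquad \xi=z_{ir}-q_r .
\end{equation}

\begin{lemma}[Cost properties]\label{lem:super}
If $\alpha,\beta$ are conformal, and the $q$-coordinates of $x$ and $x+\alpha+\beta$ are nonnegative, then
\[
 C(x+\alpha)+C(x+\beta)\le C(x)+C(x+\alpha+\beta).
\]
\end{lemma}
\begin{proof}
We prove the inequality for the integrand at one address $(r,y)$. Put $v_0=0$, $v_i=N_i(y;r)+z_{ir}$ for $1\le i\le k$, and $v_{k+1}=q_r$. Then
\[
 \psi=\min_{g\in\RR}\sum_{j=0}^{k+1}f_j(v_j-g),
\]
where $f_1,\ldots,f_k$ are the absolute value, and $f_0$ and $f_{k+1}$ vanish on $(-\infty,0]$ and $[0,\infty)$ respectively and are $+\infty$ elsewhere. Every $f_j$ is convex. Let $\alpha_j,\beta_j$ be the changes in $v_j$ caused by $\alpha,\beta$. Conformality gives $(\alpha_j-\alpha_l)(\beta_j-\beta_l)\ge0$ for all $0\le j,l\le k+1$.

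Let $g$ and $g+t$ attain the minimum at $x$ and $x+\alpha+\beta$ respectively. Let $I_j$ be the closed interval with endpoints $\alpha_j$ and $t-\beta_j$. If $I_j$ lay strictly to the left of $I_l$, we would have $\alpha_j<\alpha_l$ and $\beta_j>\beta_l$, which is excluded. So the intervals meet pairwise, and therefore have a common point $t'$.

The numbers $a_j=\alpha_j-t'$ and $b_j=\beta_j-(t-t')$ thus satisfy $a_jb_j\ge0$. With $w_j=v_j-g$, convexity gives
\[
 f_j(w_j+a_j)+f_j(w_j+b_j)\le f_j(w_j)+f_j(w_j+a_j+b_j).
\]
Sum over $j$. The right side becomes the sum of the integrands at $x$ and $x+\alpha+\beta$. The left side becomes the value of the choice $g+t'$ at $x+\alpha$, plus that of the choice $g+t-t'$ at $x+\beta$.
\end{proof}

For a positive integer $\Delta$, call a feasible $x$ \emph{$\Delta$-optimal} if it minimizes $C$ over the feasible points of $x+\Delta\ZZ^D$. Let $\gamma=(2m)^{D/2}$.

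\begin{lemma}[Proximity]\label{lem:prox}
If $x$ is $2\Delta$-optimal, then there is a $\Delta$-optimal $x'\in x+\Delta\ZZ^D$ with $\|x'-x\|_\infty\le2D\gamma\Delta$.
\end{lemma}
\begin{proof}
Among the $\Delta$-optimal points of $x+\Delta\ZZ^D$, choose $x'$ to minimize $\|x'-x\|_1$. Let $\mathcal K$ be the cone of vectors $\alpha$ which satisfy~\eqref{eq:cons} with every $s_{ir}$ replaced by $0$, and which, for each form in~\eqref{eq:forms}, have $\xi(\alpha)\ge0$ if $\xi(x'-x)\ge0$ and $\xi(\alpha)\le0$ otherwise. This cone contains $x'-x$ and lies in an orthant. Any two of its vectors are conformal.

An extreme ray of $\mathcal K$ is determined by $D-1$ independent equations, each with at most $2m$ nonzero coefficients, all $\pm1$. By Cramer's rule and Hadamard's inequality, it has an integer generator with entries at most $\gamma$ in absolute value. By Carath\'eodory's theorem, $x'-x=\sum_jc_je_j$ for at most $D$ such generators $e_j$ and coefficients $c_j\ge0$. It suffices to show that every $c_j<2\Delta$.

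Suppose $c_j\ge2\Delta$. Then $\alpha=2\Delta e_j$ and $\beta=x'-x-\alpha$ belong to $\mathcal K$. The points $x+\alpha$ and $x+\beta$ satisfy~\eqref{eq:cons} and lie coordinatewise between $x$ and $x'$, so they are feasible. Since $x$ is $2\Delta$-optimal, $C(x+\alpha)\ge C(x)$. Lemma~\ref{lem:super} now gives $C(x+\beta)\le C(x')$. But $\beta\in\Delta\ZZ^D$ and $\|\beta\|_1<\|x'-x\|_1$, contrary to the choice of $x'$.
\end{proof}

\subsection{Obtaining an Optimal Matching}

Lemma~\ref{lem:prox} allows us to halve the step size by searching a neighborhood whose size is independent of $M$. This leads to Algorithm~\ref{alg:scale}.

\begin{algorithm}[h!]
\caption{ScaleAndMatch}\label{alg:scale}
\begin{algorithmic}[1]
\STATE Sort the input points on each road.
\STATE Let $x$ be the feasible point obtained from $Q=S_1$ in the proof of Lemma~\ref{lem:equiv}.
\STATE Let $\Delta$ be the least power of two exceeding $2M$.
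\WHILE{$\Delta>1$}
\STATE $\Delta\gets\Delta/2$.
\STATE Replace $x$ by the best feasible point $x+\Delta w$ with $w\in\ZZ^D$, $\|w\|_\infty\le2D\gamma$.
\ENDWHILE
\STATE Construct $Q$ from $x$ by Lemma~\ref{lem:equiv}.
\RETURN the matching obtained from $Q$ by Lemma~\ref{lem:meet}.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:fixed}
On any roadmap with $m$ roads, Algorithm~\ref{alg:scale} finds a minimal $k$-partite matching in $2^{O(k^2m^2\log2m)}M\log M$ time.
\end{theorem}
\begin{proof}
Initially $x$ is the only feasible point of $x+\Delta\ZZ^D$, so it is $\Delta$-optimal. By Lemma~\ref{lem:prox} it is $\Delta$-optimal after every iteration. The final $x$ therefore solves Problem~\ref{prob:main}, and the matching is minimal.

There are $O(\log M)$ iterations, each examining at most $(4D\gamma+1)^D=2^{O(D^2\log2m)}$ points. The input cuts the roads into at most $kM+m$ intervals, on each of which all the $N_i$ are constant. With linear-time median selection, one sweep evaluates $C$, or constructs $Q$, in $O(k(kM+m))$ time. The remaining work is the sorting and $2k$ applications of Theorem~\ref{thm:TBF}.
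\end{proof}

\section{Optimal Matching of Arbitrarily Many Sets}\label{sec:many}

\subsection{Cactus Roadmaps}

On a cactus, a single closed tour provides a coordinate along which all points can be counted, and each cycle contributes one shift per set.

\begin{theorem}\label{thm:cactus}
On a cactus, the fractional relaxation has value $\OPT$. A minimal matching can be found from one minimum cost circulation on $O(k(kM+m))$ arcs and $k$ bipartite matchings, hence in strongly polynomial time.
\end{theorem}
\begin{proof}
Subdivide the roadmap at the input points. By Lemma~\ref{lem:nodes} we need only consider measures on the nodes. Add a parallel copy of every bridge, which leaves the distances between nodes unchanged. Now every edge lies on exactly one cycle, so there is an Euler tour
\[
 u_0,e_1,u_1,\ldots,e_E,u_E=u_0,\qquad E\le2(kM+m).
\]
Orient the edges along the tour. Let $\ell_j$ be the length of $e_j$, and let $c(j)$ be the cycle containing it. Every circulation is a linear combination of the cycles, which are edge-disjoint. The all-ones flow is a circulation, so each cycle is consistently oriented. Hence the circulations are exactly the flows which are constant on each cycle.

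A sequence $0=G_0\le G_1\le\cdots\le G_{E+1}=M$ describes the measure $\nu$ obtained by depositing mass $G_{j+1}-G_j$ at $u_j$, for $j=0,\ldots,E$. Every measure of mass $M$ on the nodes has such a description. Let $(F_{ij})_j$ be an integer sequence describing $S_i$. The flow which carries $F_{ij}-G_j$ on $e_j$ has divergence $S_i-\nu$, and any other such flow differs from it by a circulation. By Lemma~\ref{lem:flow}, the relaxation is therefore
\begin{equation}\label{eq:tension}
 \begin{aligned}
 \text{minimize}\quad&\sum_{i=1}^k\sum_{j=1}^E\ell_j\,\bigl|F_{ij}+z_{i,c(j)}-G_j\bigr|\\
 \text{subject to}\quad&G_0\le G_1\le\cdots\le G_E\le G_0+M,
 \end{aligned}
\end{equation}
over real $G_j$ and $z_{i,c}$. We have dropped the condition $G_0=0$, since adding a constant to all variables changes nothing.

Problem~\eqref{eq:tension} is a dual network flow problem, as in~\cite{AHO}. To see this, recall the following from~\cite[Ch.~9]{AMO}. For a minimum cost circulation with arc costs $c_{vw}$ and capacities $\kappa_{vw}$, the optimal node potentials are the minimizers of $\sum\kappa_{vw}(\pi_w-\pi_v-c_{vw})_+$, where an infinite capacity imposes a constraint. Such potentials are given by shortest-path distances in the optimal residual network, so they can be taken integral when the costs are integral.

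Make a node for each variable of~\eqref{eq:tension}. For each $i,j$, add an arc from $z_{i,c(j)}$ to $G_j$ of cost $F_{ij}$ and a reverse arc of cost $-F_{ij}$, both of capacity $\ell_j$. Add uncapacitated arcs from $G_j$ to $G_{j-1}$ of cost $0$, for $1\le j\le E$, and from $G_0$ to $G_E$ of cost $M$. The only uncapacitated cycle has positive cost, so an optimal circulation exists. It can be found in strongly polynomial time~\cite{Orlin}. Its potentials give an integer optimum of~\eqref{eq:tension}, which describes a set $Q$ of $M$ points attaining the fractional minimum. Apply Lemma~\ref{lem:meet}.
\end{proof}

\subsection{All Other Roadmaps}

Fix a roadmap which is not a cactus. We first show that two input sets together can test how many meeting points lie on one side of a cut. We then slide a cut independently along three roads, so that the tests constrain sums of three unknowns.

Let $T$ be a positive integer, and form a graph $\Gamma$ by dividing every road into $2T+2$ equal edges. Color the nodes along each road alternately black and white, so that the roadmap vertices are black. Put $\varphi=0$ at black nodes. At a white node, let $\varphi$ be the common length of its two edges. Along every edge, $\varphi$ changes by exactly the length of the edge. Consequently, a flow with divergence $\sigma$ which runs only from white to black costs $\langle\varphi,\sigma\rangle$, and one which runs only from black to white costs $-\langle\varphi,\sigma\rangle$.

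Let $\delta$ be the least edge length, and let $K=3T+3$. Let $\nu_0$ have $2mK+3$ points at every node, and let $M$ be its total mass. Call a nonempty proper set $A$ of nodes a \emph{side} if both $A$ and its complement induce connected subgraphs, and every edge between them has its black end in $A$.

\begin{lemma}[Testing a side]\label{lem:test}
Given a side $A$ and integers $0\le\beta\le\beta'\le3$, one can construct sets $S^+,S^-$ of $M$ points on the nodes, and a number $\kappa$, with the following property. For every nonnegative measure $\nu=\nu_0+\mu$ of mass $M$ on the nodes,
\[
 W(S^+,\nu)+W(S^-,\nu)\ \ge\ \kappa+2\delta\,\bigl(\beta-\mu(A)\bigr)_++2\delta\,\bigl(\mu(A)-\beta'\bigr)_+ .
\]
The left side equals $\kappa$ if $\beta\le\mu(A)\le\beta'$ and $\sum_v|\mu(v)|\le K$.
\end{lemma}
\begin{proof}
Let $f$ carry $K$ units from white to black on every edge not crossing the cut, and let $\sigma$ be its divergence. Then $\sigma$ sums to zero on $A$ and on its complement, and $|\sigma(v)|\le2mK$ at every node. Choose a cut edge with ends $a\in A$ and $a'\notin A$, and put $\chi=\mathbf 1_a-\mathbf 1_{a'}$. Define
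\[
 S^+=\nu_0+\sigma+\beta\chi,\qquad S^-=\nu_0-\sigma+\beta'\chi,\qquad
 \kappa=\langle\varphi,S^+-S^-\rangle .
\]
Both $S^+$ and $S^-$ are nonnegative integer measures of mass $M$.

The function $\varphi'=\varphi+2\delta\mathbf 1_A$ is $1$-Lipschitz, because on a cut edge of length $\ell\ge\delta$ it takes the values $2\delta$ and $\ell$. Apply Lemma~\ref{lem:flow} to $S^+$ with $\varphi$ and $\varphi'$, and to $S^-$ with $-\varphi$ and $-\varphi'$. This gives
\begin{align*}
 W(S^+,\nu)&\ge\phantom{-}\langle\varphi,S^+-\nu\rangle+2\delta\,(\beta-\mu(A))_+,\\
 W(S^-,\nu)&\ge-\langle\varphi,S^--\nu\rangle+2\delta\,(\mu(A)-\beta')_+ .
\end{align*}
Their sum is the stated inequality.

Now suppose that $\beta\le\mu(A)\le\beta'$ and $\sum_v|\mu(v)|\le K$. Take spanning trees of $A$ and its complement, rooted at $a$ and $a'$. The vector $\mu(A)\chi-\mu$ sums to zero on each tree, so it is the divergence of a flow $g$ on the trees. The amount on a tree edge is the absolute value of the $\mu$-mass below that edge, which is at most $K$.

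The flow $f+g$, together with $\mu(A)-\beta$ units from $a'$ to $a$, has divergence $S^+-\nu$ and runs only from white to black. The flow $-f+g$, together with $\beta'-\mu(A)$ units from $a$ to $a'$, has divergence $S^--\nu$ and runs only from black to white. Their costs sum to $\kappa$.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix any roadmap which is not a cactus. There are instances on it whose fractional relaxation has value less than $\OPT$. If its road lengths are rational, then finding a minimal matching on it is strongly NP-hard when $k$ is part of the input.
\end{theorem}
\begin{proof}
Two cycles share a road, so there are distinct vertices $u,u'$ joined by three internally disjoint paths. Let $r_1,r_2,r_3$ be the first roads of these paths, directed away from $u$. Let $U'$ be the vertex set of the component containing $u'$ after $u$ is deleted, and let $U$ consist of all other vertices. Both $U$ and $U'$ induce connected subgraphs, and each $r_j$ joins $u\in U$ to $U'$.

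Take an instance of 3-SAT with three literals per clause. Number the variables and their negations $1,\ldots,T$, and write $\bar l$ for the negation of the literal $l$. Form $\Gamma$ with this $T$. For $h_1,h_2,h_3\in\{0,\ldots,T\}$, let $A(h_1,h_2,h_3)$ consist of $U$, all nodes on roads with both ends in $U$, and the first $2h_j$ nodes after $u$ on each $r_j$. This set is a side. If $X_j(h)$ denotes the $\mu$-mass of the first $2h$ nodes after $u$ on $r_j$, then $X_j(0)=0$ and
\[
 \mu\bigl(A(h_1,h_2,h_3)\bigr)=\mu\bigl(A(0,0,0)\bigr)+X_1(h_1)+X_2(h_2)+X_3(h_3).
\]

Use Lemma~\ref{lem:test} once to test that $\mu(A(0,0,0))=0$. Given this, each of the following conditions bounds the $\mu$-mass of one side, and we use the lemma once for each:
\begin{align}
 &0\le X_1(l)\le1,\label{eq:t1}\\
 &X_1(l)+X_2(\bar l)=1,\qquad X_2(l)+X_3(\bar l)=1,\qquad X_3(l)+X_1(\bar l)=1,\label{eq:t2}\\
 &1\le X_1(l_1)+X_2(l_2)+X_3(l_3)\le3.\label{eq:t3}
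\end{align}
Here $l$ ranges over all literals and $(l_1,l_2,l_3)$ over all clauses. The matching instance consists of the two sets from every test. Let $\kappa^*$ be the sum of their constants. By Lemmas~\ref{lem:nodes} and~\ref{lem:test}, the relaxation has value at least $\kappa^*$.

Suppose that $\OPT<\kappa^*+2\delta$. Take an optimal $Q=\nu_0+\mu$ on the nodes. Since $\mu$ is integral, a failed test would add at least $2\delta$ to the lower bound, so every test is passed. From~\eqref{eq:t2},
\[
 X_1(l)=1-X_2(\bar l)=X_3(l),\qquad X_2(l)=1-X_3(\bar l)=X_1(l).
\]
Thus the three functions coincide, and $X_1(l)+X_1(\bar l)=1$. By~\eqref{eq:t1} and~\eqref{eq:t3}, $X_1$ is a satisfying truth assignment.

Conversely, let $X$ assign values in $[0,1]$ to the literals, so that $X(l)+X(\bar l)=1$ and each clause has sum at least $1$. Put $X(0)=0$. Let $\mu$ equal $X(h)-X(h-1)$ at the $2h$th node after $u$ on each of $r_1,r_2,r_3$, for $1\le h\le T$. Let it equal $-3X(T)$ at $u'$, and zero elsewhere. Then $\nu=\nu_0+\mu$ is nonnegative of mass $M$, every test is passed, and $\sum_v|\mu(v)|\le K$. Hence $\Phi(\nu)=\kappa^*$. If $X$ is a satisfying assignment, then $\nu$ is a set of $M$ points.

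So $\OPT=\kappa^*$ for satisfiable formulas, and $\OPT\ge\kappa^*+2\delta$ for unsatisfiable ones. Giving every literal the value $1/2$ shows that the relaxation has value $\kappa^*$ in both cases, which proves the first claim. Finally, $k$ is linear in the number of variables and clauses, $M=O(T^2)$, and all coordinates on road $r$ are multiples of $L_r/(2T+2)$. For fixed rational lengths, the reduction is therefore polynomial even when all numbers are written in unary.
\end{proof}

\begin{remark}\label{rem:eth}
Consider a fixed non-cactus roadmap with rational lengths. In the reduction, $\kappa^*/\delta$ is polynomially bounded, so there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. Also, an exact algorithm with runtime $2^{o(k)}M^{O(1)}$ would solve 3-SAT in time subexponential in the number of variables and clauses. This would contradict the Exponential Time Hypothesis~\cite{IPZ}.
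\end{remark}

\section{Approximate Matching of Arbitrarily Many Sets}\label{sec:approx}

Lemma~\ref{lem:equiv} obtains $Q$ from a clipped median of $k$ shifted counting functions. We now take the median of a small sample instead, and guess its shifts and clipping levels approximately.

\subsection{Cost Bounds from a Sample}

We include a proof of the following elementary fact about sample medians.

\begin{lemma}\label{lem:sample}
Let $X$ be uniform on a finite list of reals, and let $\omega(c)=\EE|X-c|$. If $p$ is odd and $\tilde c$ is the median of $p$ independent samples of $X$, then $\EE\,\omega(\tilde c)\le(1+\sqrt{8/p})\min\omega$.
\end{lemma}
\begin{proof}
Translate so that $0$ is a median of $X$. For $t>0$, let $\pi=\Pr(X>t)\le1/2$. The right derivative of $\omega$ at $t$ is $\theta=1-2\pi$. The event $\tilde c>t$ requires more than $p/2$ samples to exceed $t$. Its probability is at most $2\pi$ by Markov's inequality and, if $\theta>0$, at most $4\pi/(p\theta^2)$ by Chebyshev's. Taking the geometric mean gives $\theta\Pr(\tilde c>t)\le\sqrt{8/p}\,\pi$. Integrating over $t>0$ bounds the contribution of $\tilde c>0$ to $\EE[\omega(\tilde c)-\omega(0)]$ by $\sqrt{8/p}\,\EE X_+$. Add the symmetric bound for $\tilde c<0$.
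\end{proof}

Fix $0<\epsilon\le1$, and let $p$ be the least odd integer with $p\ge512/\epsilon^2$. Draw $i_0,i_1,\ldots,i_p$ independently and uniformly from $\{1,\ldots,k\}$. The set $S_{i_0}$ will serve as a reference for all shifts. Call $(a,b)\in\ZZ^m\times\ZZ^m$ \emph{admissible} if $-2M\le a_r\le b_r\le2M$ for all $r$, and
\begin{equation}\label{eq:adm}
 \sum_{r:\,r^+=u}(b_r-s_{i_0r})=\sum_{r:\,r^-=u}a_r\qquad\text{for all vertices }u.
\end{equation}
This is~\eqref{eq:cons} for $i=i_0$, with $z_{i_0}=-a$ and $q=b-a$. Suppose that $(a,b)$ is admissible and that $P$ is integer-valued and nondecreasing on each road. Applying~\eqref{eq:place} to $\clip(P;a,b)-a$, with $q=b-a$, gives a set of $M$ points, which we call $Q(P,a,b)$.

For the analysis, fix an optimal set $Q^*$, with road counts $q^*$ and minimizers $z_i^*$ from Theorem~\ref{thm:TBF}. Put $H_i=N_i+z_i^*-N_{Q^*}$, so that $\sum_i\|H_i\|=\OPT$. Define
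\[
 a^*=-z^*_{i_0},\qquad b^*=a^*+q^*,\qquad t_i^*=z_i^*-z^*_{i_0},\qquad G^*=N_{Q^*}+a^* .
\]
Then $(a^*,b^*)$ is admissible, $a^*\le G^*\le b^*$, $|t^*_{ir}|\le2M$, and $H_i=N_i+t_i^*-G^*$. For a function $G$ on the roads, let
\[
 J(G)=\sum_{i=1}^k\|N_i+t_i^*-G\| .
\]
Thus $J(G^*)=\OPT$ and $|J(G)-J(G')|\le k\|G-G'\|$.

\begin{lemma}\label{lem:J}
For every admissible $(a,b)$ and every $P$ as above, $\Phi(Q(P,a,b))\le J(\clip(P;a,b))$.
\end{lemma}
\begin{proof}
Subtracting the equations~\eqref{eq:cons} for $z^*_{i_0}$ from those for $z_i^*$ gives
\[
 \sum_{r:\,r^+=u}(t^*_{ir}+s_{ir}-s_{i_0r})=\sum_{r:\,r^-=u}t^*_{ir}.
\]
Subtracting~\eqref{eq:adm} shows that $z_i=t_i^*-a$ satisfies~\eqref{eq:cons} with $q=b-a$. Use this vector in Theorem~\ref{thm:TBF}, and sum over $i$.
\end{proof}

Let $P^*$ be the pointwise median of the $p$ functions $N_{i_j}+t^*_{i_j}$, $1\le j\le p$. Let $\rho=\OPT/k$.

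\begin{lemma}\label{lem:good}
With probability at least $1/2$,
\[
 \|H_{i_0}\|\le8\rho,\qquad \sum_{j=1}^p\|H_{i_j}\|\le8p\rho,\qquad
 J\bigl(\clip(P^*;a^*,b^*)\bigr)\le(1+\epsilon/2)\,\OPT .
\]
\end{lemma}
\begin{proof}
By Markov's inequality, each of the first two bounds fails with probability at most $1/8$.

For the third, fix an address, and let $\omega(c)=\frac1k\sum_i|H_i-c|$ there. The number $\tilde c=P^*-G^*$ is the median of $H_{i_1},\ldots,H_{i_p}$. Since $a^*\le G^*\le b^*$, the number $c'=\clip(P^*;a^*,b^*)-G^*$ lies between $0$ and $\tilde c$. By convexity,
\[
 \omega(c')\le\max\{\omega(0),\omega(\tilde c)\}\le\omega(0)+\bigl(\omega(\tilde c)-\min\omega\bigr).
\]
Multiply by $k$ and integrate over the roadmap. This gives $J(\clip(P^*;a^*,b^*))\le\OPT+Y$, where $Y\ge0$. By Lemma~\ref{lem:sample}, $\EE Y\le\sqrt{8/p}\,\OPT\le\epsilon\,\OPT/8$. So the third bound fails with probability at most $1/4$.
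\end{proof}

\subsection{Obtaining an Approximate Matching}

After drawing the sample, the algorithm proceeds as follows.
\begin{enumerate}
\item Compute $\hat\rho=\Phi(S_{i_0})/k$. If $\hat\rho=0$, then $Q=S_{i_0}$ is optimal and we stop. Otherwise put $\Lambda=16p\hat\rho$ and $\eta=\epsilon\hat\rho/(54m)$.
\item For each $1\le j\le p$ and each road $r$, let $\bar t_{jr}$ be the mean value of $N_{i_0}-N_{i_j}$ on $r$. Cover the interval of radius $\Lambda/L_r$ about $\bar t_{jr}$ by $O(\Lambda/\eta)$ cells of length $\eta/L_r$. From each cell containing an integer of $[-2M,2M]$, put one such integer in a list $Z_{jr}$.
\item For every choice of shifts $t_{jr}\in Z_{jr}$, let $P$ be the pointwise median of the $p$ functions $N_{i_j}+t_j$. For every choice of integers $c_r,c_r'\in[0,\Lambda/\eta]$, look for an admissible $(a,b)$ such that
\begin{equation}\label{eq:cells}
 \left\lfloor\frac{\|(a-P)_+\|_r}{\eta}\right\rfloor=c_r,\qquad
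 \left\lfloor\frac{\|(P-b)_+\|_r}{\eta}\right\rfloor=c_r'\qquad\text{for all }r.
\end{equation}
If there is one, record $Q(P,a,b)$.
\item Among $S_{i_0}$ and the recorded sets, take one minimizing $\Phi$, and apply Lemma~\ref{lem:meet}.
\end{enumerate}

\begin{theorem}\label{thm:approx}
On any roadmap with $m$ roads, and for $0<\epsilon\le1$, this algorithm runs in $(2m/\epsilon)^{O(m/\epsilon^2)}\,kM\log M$ time. With probability at least $1/2$, it returns a matching of cost at most $(1+\epsilon)\OPT$.
\end{theorem}
\begin{proof}
Assume the bounds of Lemma~\ref{lem:good}, and that $\hat\rho>0$. The triangle inequality gives $\rho\le\hat\rho\le\rho+\|H_{i_0}\|\le9\rho$. Since $N_{i_j}+t^*_{i_j}-N_{i_0}=H_{i_j}-H_{i_0}$, we have
\[
 L_r\,|t^*_{i_jr}-\bar t_{jr}|\le\|H_{i_j}\|+\|H_{i_0}\|\le\Lambda .
\]
So one of the choices in Step~3 has $|t_{jr}-t^*_{i_jr}|\le\eta/L_r$ for all $j$ and $r$. For this choice, $\|P-P^*\|_r\le\eta$ on every road. Also $|P^*-G^*|\le\sum_{j=1}^p|H_{i_j}|$ pointwise, so $\|P-G^*\|_r\le\eta+8p\rho\le\Lambda$.

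Because $a^*\le G^*\le b^*$, both $\|(a^*-P)_+\|_r$ and $\|(P-b^*)_+\|_r$ are at most $\Lambda$. Hence $(a^*,b^*)$ satisfies~\eqref{eq:cells} for one of the choices of $c,c'$. For that choice the algorithm finds some admissible $(a,b)$ which satisfies~\eqref{eq:cells} too. The function $(a-P)_+-(a^*-P)_+$ does not change sign on a road, so its norm there is at most $\eta$. The same holds for $(P-b)_+-(P-b^*)_+$. By~\eqref{eq:clip}, and since clipping is $1$-Lipschitz,
\[
 \|\clip(P;a,b)-\clip(P^*;a^*,b^*)\|\le3m\eta .
\]
Lemmas~\ref{lem:J} and~\ref{lem:good} now give
\[
 \Phi(Q(P,a,b))\le(1+\epsilon/2)\OPT+3km\eta\le(1+\epsilon)\OPT .
\]

For the runtime, note that $\Lambda/\eta=O(m/\epsilon^3)$. So Step~3 examines $O(\Lambda/\eta)^{(p+2)m}=(2m/\epsilon)^{O(m/\epsilon^2)}$ choices. The function $P$ has at most $pM+m$ pieces. The left sides of~\eqref{eq:cells} are monotone in $a_r$ and $b_r$, so binary search converts these conditions into integer intervals for $a_r$ and $b_r$.

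Finding an admissible pair in these intervals is a feasible flow problem on $O(m)$ arcs. Give each road a middle node. Let $a_r$ flow from $r^-$ to this node, and let $b_r$ flow from it to $r^+$. Feed it the amount $b_r-a_r\ge0$ from a common source of supply $M$, and give each vertex $u$ the demand $\sum_{r:\,r^+=u}s_{i_0r}$. All bounds and demands are integers, so an integer solution, if any exists, is found in $m^{O(1)}$ time. Finally, each recorded set is evaluated by $k$ applications of Theorem~\ref{thm:TBF}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The boundary between Theorems~\ref{thm:cactus} and~\ref{thm:hard} can be seen in the cuts of the roadmap. A cut which divides a cactus into two connected parts severs at most two edges, and every term of~\eqref{eq:tension} involves a difference of just two unknowns. Any other roadmap has such a cut with at least three edges, and sums of three unknowns are enough to express a clause. This distinction does not affect the dependence on $M$ when the number of sets is fixed.

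The constants in Theorems~\ref{thm:fixed} and~\ref{thm:approx} do not depend on the road lengths, but they are far too large for the algorithms to be practical as written. On a fixed non-cactus roadmap, the exact algorithm has a factor $2^{O(k^2)}$, while Remark~\ref{rem:eth} conditionally excludes only $2^{o(k)}$. We leave this gap open. We have also not treated one-way roads, or other group costs such as the sum of pairwise distances.

\end{document}
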